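# Limits of nonlinear spatial disaggregation of time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial disaggregation splits an observed total into $n$ regional series with a best linear predictor, which is optimal for Gaussian innovations. We determine how much any other predictor can gain without normality. The setting is the spatial autoregressive model of Tobar et al. (2025), with known parameters and uniformly bounded spatial weights and multipliers. The innovations are i.i.d., with a bounded density and a bounded moment of order $p>2$. The data are the totals and, optionally, all regional values of the first period.

The relative reduction in mean squared error is at most of order $n^{-3(p-2)/2}$ for $p\le3$, $n^{-p/2}(\log n)^{(3-p)/2}$ for $3<p<4$, and $n^{-2}$ for $p\ge4$. Explicit weight matrices and innovation laws, which may depend on $n$, attain all three rates. We also find the exact order for each weight matrix whose regional influences are positive, unequal and satisfy a separation condition. For the square grid with positive spatial dependence, it is $n^{-5/2}+n^{-p/2}(\log n)^{1-p/2}$. Examples show that the bounds can fail with discrete innovations or with later anchors.

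## 1. Introduction

Regional series are often reconstructed from a national total and regional indicators. The classical tool is the best linear unbiased predictor of Chow and Lin (1971), which Polasek et al. (2010) adapted to spatial autoregressive (SAR) models. Tobar et al. (2025) combine a SAR model with autoregressive errors and anchoring. They present the method as robust to non-Gaussian disturbances, but the optimality of their predictor as a conditional mean rests on normality.

Without normality there is room for improvement. Spillovers give different regions different weights in the total, so an unusual movement of the total can reveal where a shock occurred. A linear predictor cannot use this information. The question is how much it is worth.

Earlier work shows that conditional means given a sum are often nearly linear. Zabell (1980) studied convergence rates for expectations conditional on a sum, and Denuit and Robert (2021) studied linear approximations to conditional mean risk sharing in large pools. The closest results are those of Hall and Li (1993), Leeb (2013), and Steinberger and Leeb (2018), who prove approximate linearity, in probability, for most projections of a high-dimensional vector. The last paper allows dependence and several projections. For independent coordinates it uses bounded densities and twelve moments. It does not treat a prescribed direction, and it leaves the optimality of its rates open. Disaggregation needs a bound in mean square, summed over all regions, in the one direction fixed by the weight matrix.

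This article gives such a bound for i.i.d. innovations with a bounded density and $p>2$ moments, under the usual boundedness conditions on the weights. First, we bound the gain of every predictor, including those that know the parameters and the innovation law. Second, under a further condition on the regional influences, we show that the bound has the right order for each individual weight matrix. Third, we find the exact worst-case rate. Measured in units of one region's error, the worst-case gain vanishes precisely when $p>8/3$. Finally, we evaluate the gain on the grid used by Tobar et al. (2025).

For $p\ge3$, our worst-case rates multiplied by $n$ have the same form as those of Bobkov et al. (2014) for Fisher information in the central limit theorem. For $p<3$ the exponent is different, because the total can locate a large shock. The proofs use two classical ideas, Cramér's exponential tilting and the separation of large summands from moderate ones (see Nagaev, 1979).

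## 2. Spatial autoregressive model

### 2.1. Definition of the model

For $n\ge3$ regions and periods $t=1,\dots,T$, with $T\ge2$, let
$$
Y_t=\rho WY_t+Z_t\beta+u_t,\qquad u_t=\phi_1u_{t-1}+\sigma X_t. \tag{1}
$$
The matrix $W$ is nonnegative with unit row sums, the covariates $Z_t$ are fixed, $|\rho|<1$, $|\phi_1|<1$ and $\sigma>0$. The innovations $X_{it}$ are i.i.d. with law $P$, mean zero and variance one, and $u_t$ is stationary. We observe the totals $Y_{at}=\mathbf 1^\top Y_t$. Define
$$
F=\mathbb I_n-\rho W,\quad \mu_t=F^{-1}Z_t\beta,\quad v=F^{-\top}\mathbf 1,\quad a=\frac v{\|v\|},\quad \Pi=\mathbb I_n-aa^\top .
$$
The *influence* $v_i$ is the effect on the total of a unit shock in region $i$. At the true parameters, the predictor of Tobar et al. (2025, Equation 15) is
$$
\widehat Y_t=\mu_t+\frac{F^{-1}v}{\|v\|^2}\,(Y_{at}-\mathbf 1^\top\mu_t),\qquad\text{so that}\qquad Y_t-\widehat Y_t=F^{-1}\Pi u_t. \tag{2}
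$$
The largest possible relative improvement is
$$
\Delta(P)=1-\frac{\inf_{\widetilde Y}\sum_t\mathbb E\|\widetilde Y_t-Y_t\|^2}{\sum_t\mathbb E\|\widehat Y_t-Y_t\|^2}.
$$
The infimum runs over all measurable functions of the totals, which may depend on $P$ and on the parameters. An upper bound on $\Delta(P)$ is therefore a lower bound on the error of every disaggregation method.

### 2.2. Prediction without normality

Let $N$ denote a standard normal variable and $\varphi$ its density.

**Assumption 1.** For fixed $p>2$ and $K>\mathbb E|N|^p$, the law $P$ belongs to the class $\mathcal P(p,K)$ of laws with mean zero, variance one, $p$th absolute moment at most $K$, and density at most $K$.

This class contains the Gaussian law as well as skewed and heavy-tailed laws. Write $\Delta^*=\sup_{P\in\mathcal P(p,K)}\Delta(P)$.

**Assumption 2.** The absolute row and column sums of $W$ and $F^{-1}$ are at most $\Lambda$.

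This condition is standard for SAR models (Lee, 2004).

**Assumption 3.** We have $v_{\min}\ge1/\Lambda$ and $v_{\max}-v_{\min}\ge1/\Lambda$. At most $\Lambda n^{p/2}$ pairs $i<j$ satisfy $v_i+v_j<v_{\max}+1/\Lambda$.

Assumption 3 is needed only to obtain matching bounds. Its first inequality is automatic for $\rho\ge0$. The second is a uniform version, for $\rho\ne0$, of the requirement in Tobar et al. (2025) that the column sums of $W$ differ. The last condition limits how often two shocks can imitate one, and it is automatic for $p\ge4$.

Two quantities describe how different the influences are. With $\bar a=n^{-1}\sum_i a_i$, let
$$
\delta^2=\sum_i(a_i-\bar a)^2,\qquad \chi(x)=\int\frac{\sum_i\varphi(s-xa_i)^2}{\sum_i\varphi(s-xa_i)}\,ds-1 .
$$
The number $1+\chi(x)$ lies in $[1,n]$. It is the effective number of groups of regions that the total can distinguish after a shock of $x$ standard deviations. Set
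$$
\Psi=\frac{\delta^2}{n}+\sup_{x\ge\sqrt{n\log n}}x^{2-p}\chi(x). \tag{3}
$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p,K,\Lambda$.

**Theorem 1.** *Under Assumptions 1–2:*

*i) $\Delta^*\le C\left(\Psi/n+n^{-p/2-c}\right)$.*

*ii) If Assumption 3 also holds, then*
$$
c\,(1-\phi_1^2)\,\frac{\Psi}{n}\ \le\ \Delta^*\ \le\ C\,\frac{\Psi}{n}.
$$

*Proof.* See Appendix B.

The second term of (3) comes from rare shocks. A shock of size $x$ can have probability of order $x^{-p}$, so it can carry variance of order $x^{2-p}$. The factor $\chi(x)$ measures how well it can be located.

The first term comes from skewness, and an explicit correction recovers it. Let $S_t=a^\top X_t$, which is computable from the totals for $t\ge2$, and let $a^{(2)}=(a_i^2)_i$. If $\mathbb EX^4<\infty$, define
$$
\widetilde Y_t=\widehat Y_t+\frac{\sigma\,\mathbb EX^3}{\operatorname{Var}(S_2^2)}\Big(\sum_{s=2}^t\phi_1^{t-s}(S_s^2-1)\Big)F^{-1}\Pi a^{(2)}. \tag{4}
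$$
This predictor still sums to the observed total, since $\mathbf 1^\top F^{-1}\Pi=0$. For a fixed skewed law and fixed $\phi_1$, its relative gain has order $\delta^2/n^2$ (Appendix B).

### 2.3. Comparison between the optimal and linear predictors

We next maximize over weight matrices. Define
$$
R_p(n)=\begin{cases}n^{-3(p-2)/2},&2<p\le3,\\ n^{-p/2}(\log n)^{(3-p)/2},&3<p<4,\\ n^{-2},&p\ge4.\end{cases}
$$

**Theorem 2.**

*i) Under Assumptions 1–2, every predictor based on the totals satisfies*
$$
\sum_t\mathbb E\|\widetilde Y_t-Y_t\|^2\ \ge\ \big(1-CR_p(n)\big)\sum_t\mathbb E\|\widehat Y_t-Y_t\|^2 .
$$

*ii) For every $\rho\in(0,1)$ and $n\ge5$, there is a matrix $W$ with four neighbors per region for which $\Delta^*\ge c(1-\phi_1^2)R_p(n)$. It satisfies Assumptions 2–3 with $\Lambda$ depending only on $\rho$.*

*Proof.* See Appendix C.

The quantity $n\Delta^*$ expresses the gain in units of the average error of one region. For $p\le3$ its worst-case order is $n^{4-3p/2}$. It therefore diverges for $p<8/3$ and vanishes for every $p>8/3$.

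The theorems of this article also hold when all regions are anchored in the first period, as in the GDP application of Tobar et al. (2025). The benchmark is then their anchored predictor (see Lemma 1). The next result describes three boundary cases.

**Proposition 1.**

*i) If $\rho=0$, or if the column sums of $W$ are equal, then $\Delta(P)=0$ for every $P$.*

*ii) Let $\phi_1=0$, $\rho\in(0,1)$ and $n\ge5$, and let $P$ be uniform on $\{-1,1\}$. For some $W$ satisfying Assumption 2, with $\Lambda$ depending only on $\rho$, the totals determine all regional values exactly.*

*iii) Let $T=3$, $\phi_1\ne0$, $\mathbb EX^3\ne0$ and $\mathbb EX^4<\infty$. Suppose that $Y_1$ and $Y_3$ are observed in addition to the totals. Then the error of the best linear predictor can be reduced by a positive fraction depending only on $P$ and $\phi_1$.*

*Proof.* See Appendix C.

## 3. Application: the square grid

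The simulations of Tobar et al. (2025) place $n=\nu^2$ regions on a square grid, where cells sharing a side or a corner are neighbors. Let $W$ be the row-standardized adjacency matrix of this grid.

**Theorem 3.** *For this matrix, $\nu\ge5$ and $\rho\in(0,1)$, under Assumption 1,*
$$
\Delta^*\asymp n^{-5/2}+n^{-p/2}(\log n)^{1-p/2},
$$
*with constants depending only on $p,K,\rho,\phi_1$.*

*Proof.* See Appendix D.

Only cells near the border have unusual influence, so the gain is of smaller order than $R_p(n)$ for every $p$. For a fixed skewed law with a bounded density and five moments, the correction (4) attains the optimal order $n^{-5/2}$.

### Limitations

The constants are not evaluated, so the results give no numerical guarantee for a map as small as the 17 Spanish communities. They are not uniform as $\rho\to1$. The benchmark uses the true parameters, and the cost of estimating them is not studied. The rare-shock laws that attain the bounds depend on $n$, and the improved predictors use those laws. Without Assumption 3, we do not claim that (3) gives the exact order.

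## 4. Conclusions

Under Assumptions 1–2, the linear predictor is asymptotically optimal among all predictors based on the totals. With four moments, the relative gain available is at most of order $n^{-2}$. With fewer moments, the ability of the total to locate rare shocks determines the worst case. Later anchors can make nonlinear prediction useful at every $n$, and the optimal gain for general anchoring patterns is left open.

## Appendix A. Matrices and preliminary results

Write $\gamma=p/2-1$, $\ell=\sqrt{\log n}$ and $x_0=\sqrt n\,\ell$. Let $\Psi_2$ be the supremum in (3), and let $e_i$ be the coordinate vectors. Call a unit vector $b\in\mathbb R^n$ *$\lambda$-flat* if $\max_i|b_i|\le\lambda/\sqrt n$ and $\mathbf 1^\top b\ge\sqrt n/\lambda$.

Assumption 2 gives $\|F^{-1}\|\le\Lambda$, $\|F\|\le1+\sqrt\Lambda$ and $|v_i|\le\Lambda$. Also $\mathbf 1^\top v=n/(1-\rho)\ge n/2$, so $a$ is $2\Lambda$-flat. With $\pi=(1-\rho)v$, direct calculation gives
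$$
\|\Pi\mathbf 1\|^2=n\delta^2,\qquad \delta=\frac{\|\pi-\mathbf 1\|}{\|\pi\|}\le1,\qquad F^\top(\pi-\mathbf 1)=\rho(W^\top\mathbf 1-\mathbf 1). \tag{A.1}
$$
For a unit vector $b$ and a vector $X$ with i.i.d. coordinates of law $P$, put
$$
r_{b,P}=\mathbb E[X\mid b^\top X]-bb^\top X,\qquad G(b,P)=\mathbb E\|r_{b,P}\|^2,\qquad \delta(b)^2=\sum_i(b_i-\bar b)^2 .
$$

**Lemma 1.** *Let $P^\circ$ be the law of $\sqrt{1-\phi_1^2}\,u_{i1}/\sigma$, and let $\omega=T^{-1}\sum_{t=1}^T\phi_1^{2(t-1)}$. Under Assumptions 1–2,*
$$
n\Delta(P)\asymp\omega\,G(a,P^\circ)+(1-\omega)\,G(a,P).
$$
*Moreover, $1-\omega\ge(1-\phi_1^2)/2$ and $P^\circ\in\mathcal P(p,CK)$. If $Y_1$ is observed, the relation holds with $\omega=0$.*

*Proof.* Observing the totals is equivalent to observing $a^\top u_1,a^\top X_2,\dots,a^\top X_T$. We have
$$
u_t=\phi_1^{t-1}u_1+\sigma\sum_{s=2}^t\phi_1^{t-s}X_s,
$$
with independent centered summands. The optimal predictor adds the conditional mean of $F^{-1}\Pi u_t$ to (2), and this mean can be computed summand by summand. Hence
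$$
\Delta(P)=\frac{\omega\,\mathbb E\|F^{-1}r_{a,P^\circ}\|^2+(1-\omega)\,\mathbb E\|F^{-1}r_{a,P}\|^2}{\operatorname{tr}(F^{-1}\Pi F^{-\top})}. \tag{A.2}
$$
The singular values of $F$ are bounded above and below, which gives the relation. The bound on $1-\omega$ follows from $T\ge2$. If $Y_1$ is observed, the term in $u_1$ disappears from both prediction errors, giving (A.2) with $\omega=0$.

Finally, $P^\circ$ is the law of a series $\sum_jc_jX_j$ with $\sum_j c_j^2=1$. The Marcinkiewicz–Zygmund inequality bounds its $p$th absolute moment by $C_pK$. A finite combination of independent variables with densities at most $K$, with a unit coefficient vector, has density at most $\sqrt2K$ (Rudelson and Vershynin, 2015, Theorem 1.2). Applying this to a partial sum carrying at least half the variance bounds the density of $P^\circ$ by $2K$. ∎

For nonnegative integrable functions $f_1,\dots,f_n$, let $Q(f)=\int\sum_i f_i^2/\sum_i f_i$, with $0/0=0$. We use the following properties.

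- **(Q1)** $|Q(f)-Q(g)|\le2\sum_i\|f_i-g_i\|_{L^1}$, because the partial derivatives of $\sum y_i^2/\sum y_i$ lie in $[-1,2]$.
- **(Q2)** If $g_i/\theta\le f_i\le\theta g_i$ for all $i$, then $Q(f)\le\theta^3Q(g)$.
- **(Q3)** $Q$ is subadditive over a partition of the indices, and additive if the groups have disjoint supports.
- **(Q4)** $n^{-1}\sum_i\int f_i\le Q(f)\le\int\max_if_i$.
- **(Q5)** Let $I$ be uniform on $n'$ indices, and let $O$ have density $f_i$ given $I=i$, with $f_i=0$ for the other indices. Then $\mathbb E\|\mathbb E[e_I\mid O]\|^2=Q(f)/n'$.

Write $\varphi_i=\varphi(\cdot-xa_i)$, so that $1+\chi(x)=Q((\varphi_i)_i)$.

**Lemma 2.** *The function $\chi$ is even and is nondecreasing on $[0,\infty)$. For $x\ge0$:*

1. *$\chi(x)\le\min\{n,\ x(a_{\max}-a_{\min})\}$.*
2. *$\chi(x)\ge\delta^2/2$ if $x\ge\sqrt n$.*
3. *$\chi(x)\ge1/2$ if $x(a_{\max}-a_{\min})>20\log n$.*

*Proof.* Let $I$ be uniform and independent of $N$. Put $O=xa_I+N$ and $y=\mathbb E[e_I\mid O]$. By (Q5), $\chi(x)=n\,\mathbb E\|y-\mathbf 1/n\|^2$. The observation for a smaller $|x|$ can be simulated by rescaling $O$ and adding independent Gaussian noise. Jensen's inequality then gives monotonicity, and evenness follows by reflection. Part 1 follows from (Q4).

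For part 2, assume $\delta>0$ and let $V=x^2\delta^2/n\ge\delta^2$. Two applications of Cauchy–Schwarz give
$$
\frac{\delta^2}{n}\frac V{1+V}=\frac{\operatorname{Cov}(a_I,O)^2}{\operatorname{Var}O}\le\operatorname{Var}\mathbb E[a_I\mid O]\le\frac{\delta^2}n\chi(x).
$$
Since $\delta\le1$, part 2 follows.

For part 3, let $k_*$ maximize $e^{k/10}\,\mathbb P(xa_I\ge k)$ over $k\in\mathbb R$. Comparison with $k=xa_{\max}$ gives $k_*\ge xa_{\max}-10\log n$. Put $U=\{i:xa_i\ge k_*\}$ and $E=\{O\ge k_*-2\}$. Maximality gives
$$
\mathbb P(E)\le\mathbb P(I\in U)\,\mathbb Ee^{(2+N)/10}=e^{0.205}\,\mathbb P(I\in U).
$$
Also $\mathbb P(E\mid I\in U)\ge0.97$. By Cauchy–Schwarz,
$$
\int\frac{\sum_{i\in U}\varphi_i^2}{\sum_j\varphi_j}\ge\frac{\mathbb P(I\in U,\,E)^2}{\mathbb P(I\in U)\,\mathbb P(E)}\ge0.97^2e^{-0.205}>\frac34 .
$$
The same argument at $a_{\min}$ gives a second set of indices, disjoint from $U$. Thus $1+\chi(x)\ge3/2$. ∎

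**Lemma 3.** *Fix $p,K,\lambda$ and $A\ge1$. There is $\kappa_0>0$ such that the following holds for large $n$, with constants depending only on these four numbers. Let $b$ be $\lambda$-flat, and let the $\zeta_i$ be i.i.d. with law $P'\in\mathcal P(p,K)$ and $|\zeta_i|\le\kappa_0x_0$. Let $g$ be the density of $R=b^\top\zeta$. Then:*

1. *For $|s|\le A\ell$, we have $g(s)=\varphi(s)(1+O(n^{-c}))$ and $\mathbb P(|R|>|s|)\le4e^{-s^2/2}$.*
2. *$G(b,P')\le C\big(\delta(b)^2/n+n^{-3\gamma/2}+n^{3-A^2/2}\big)$.*

*Proof.* Put $h=\lambda/\sqrt n$ and $\epsilon=n^{-1/2}+n^{-3\gamma/4}$. Choose $\kappa_0\le1$ with $2\lambda A\kappa_0\le\gamma/8$.

*Step 1: a moment bound.* We claim that
$$
h\,\mathbb E\big[|\zeta_1|^3e^{2hA\ell|\zeta_1|}\big]\le C\epsilon. \tag{A.3}
$$
On $|\zeta_1|\le\sqrt n/\ell$ the exponential is bounded, and the contribution is at most $C\max(n^{-1/2},n^{-\gamma})$. On the complement, $h|\zeta_1|\le\lambda\ell$ and the exponential is at most $n^{\gamma/8}$. Since $\mathbb E[\zeta_1^2;|\zeta_1|>\sqrt n/\ell]\le K\ell^{p-2}n^{-\gamma}$, the claim follows.

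*Step 2: low frequencies.* Fix $|s|\le A\ell$ and write $z=s+\mathrm it$. Let $L(z)=\mathbb Ee^{z\zeta_1}$. For a set $E$ of at most two indices, let $L_E(z)=\prod_{j\notin E}L(b_jz)$. For $|t|\le\epsilon^{-1/3}$, Taylor's formula and (A.3) give
$$
\log L(b_jz)=b_j^2z^2/2+O(b_j^2\epsilon|z|^3).
$$
Summing over $j\notin E$, we obtain
$$
e^{-zs}L_E(z)=e^{-(s^2+t^2)/2}\big\{1+O(\epsilon(1+|z|)^3)\big\}. \tag{A.4}
$$

*Step 3: high frequencies.* Let $\psi_j$ be the characteristic function of the tilted law $e^{sb_jy}P'(dy)/L(sb_j)$. For large $n$, this law has density at most $Kn^{\gamma/8}$, and it dominates $P'/4$ on $[-2,2]$. Therefore
$$
1-|\psi_j(u)|^2\ge\tfrac1{16}\,\mathbb E\big[1-\cos (u(\zeta_1-\zeta_2));\ |\zeta_1|,|\zeta_2|\le2\big]\ge c\min(u^2,1).
$$
To justify the last inequality, take $u\neq0$ and $\theta=1/(24K)$. The points $y\in[-4,4]$ with $\operatorname{dist}(uy,2\pi\mathbb Z)\le\theta\min(|u|,1)$ form a set of length at most $6\theta$. The variable $\zeta_1-\zeta_2$ falls there with probability at most $1/4$, while $\mathbb P(|\zeta_1|,|\zeta_2|\le2)\ge9/16$.

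At least $n/(2\lambda^2)$ indices have $b_j^2\ge1/(2n)$. Apply Cauchy–Schwarz and Plancherel's identity to two of them outside $E$, and the last bound to the others. Together with (A.4) at $t=0$, this gives
$$
\int_{|t|>\epsilon^{-1/3}}|e^{-zs}L_E(z)|\,dt\le e^{-s^2/2}\,n^{C}\exp(-c\,\epsilon^{-2/3}). \tag{A.5}
$$
Below, $\epsilon'$ denotes a quantity that decays faster than every power of $n$.

*Step 4: inversion.* Inverting along the line $\operatorname{Re}z=s$, and using (A.4) and (A.5),
$$
g(s)=\frac1{2\pi}\int e^{-zs}L_\emptyset(z)\,dt=\varphi(s)\big\{1+O(\epsilon(1+|s|)^3)\big\}.
$$
The tail bound follows from Chernoff's inequality and (A.4) at $t=0$. This proves part 1.

For $i\ne j$, let $H(z)=\mathbb E[(\zeta_i-\zeta_j)e^{z(b_i\zeta_i+b_j\zeta_j)}]$. By exchangeability this expression vanishes when $b_i=b_j$. Hence, by (A.3),
$$
H(z)=z\int_{b_j}^{b_i}\mathbb E\big[(\zeta_i-\zeta_j)\zeta_i\,e^{z(y\zeta_i+b_j\zeta_j)}\big]dy=z(b_i-b_j)\{1+O(\epsilon|z|)\}.
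$$
Also $|H(z)|\le n^C$ on the whole line. The function $s\mapsto\mathbb E[\zeta_i-\zeta_j\mid R=s]\,g(s)$ has Laplace transform $HL_{\{i,j\}}$. Inverting as before and dividing by $g(s)$ gives
$$
\mathbb E[\zeta_i-\zeta_j\mid R=s]=(b_i-b_j)\big\{s+O(\epsilon(1+|s|)^4)\big\}+O(\epsilon'). \tag{A.6}
$$

*Step 5: summation.* Let $r=\mathbb E[\zeta\mid R=s]-bs$. Since $b^\top r=0$ and $\mathbf 1^\top b\ge\sqrt n/\lambda$, we have $\sqrt n|\bar r|\le\lambda\|r-\bar r\mathbf 1\|$. By (A.6),
$$
\|r\|^2\le\frac{1+\lambda^2}{2n}\sum_{i,j}(r_i-r_j)^2\le C\delta(b)^2\epsilon^2(1+|s|)^8+O(\epsilon').
$$
Integrate over $|s|\le A\ell$, where $g\le2\varphi$. The complement has probability at most $4n^{-A^2/2}$, and $\|r\|^2\le n^3$ always. This proves part 2. ∎

## Appendix B. Proof of Theorem 1

### B.1. Upper bound

By Lemma 1, it suffices to prove, for every fixed $K$ and all $P\in\mathcal P(p,K)$, that
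$$
G(a,P)\le C(\Psi+n^{-\gamma-c}). \tag{B.1}
$$
Since $G\le n$, we may assume that $n$ is large. Write $S=a^\top X$.

*Step 1: truncation.* Take $\kappa_0\le1$ from Lemma 3 for the constants $p$, $4^{p+1}K$, $4\Lambda$ and $A=\sqrt{2p+6}$. Set $M=\kappa_0x_0/5$ and $q=\mathbb P(|X_1|>M)$. Let $m$ and $\tau^2$ be the mean and variance of $X_1$ given $|X_1|\le M$. The moment bound gives
$$
nq+\mathbb E[X_1^2;|X_1|>M]+\sqrt n|m|+|\tau-1|\le Cn^{-\gamma}. \tag{B.2}
$$
Let $J=\{i:|X_i|>M\}$ and $k=\lceil2+1/\gamma\rceil$. Write $X=X'+X''$, where $X''$ keeps the coordinates in $J$. Then
$$
\mathbb E[\|X\|^2;|J|>k]\le n(nq)^k\le Cn^{-2\gamma}.
$$
Consequently $G(a,P)\le3G'+3G''+Cn^{-2\gamma}$, where
$$
G'=\mathbb E\big\|\mathbb E[\Pi X'1_{|J|\le k}\mid S]\big\|^2,\qquad G''=\mathbb E\big\|\mathbb E[\Pi X''1_{|J|\le k}\mid S]\big\|^2 .
$$
By Jensen's inequality, conditioning on more information can only increase either quantity.

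*Step 2: moderate innovations.* Condition also on $J$ and $(X_i)_{i\in J}$, with $|J|\le k$. The remaining coordinates are $m+\tau\zeta_i$, with i.i.d. standardized $\zeta_i$. Let $b$ be the normalized restriction of $a$ to $J^c$. Lemma 3 applies to $b$ and $\zeta$ in dimension $n-|J|$, and $\delta(b)^2\le2\delta^2$.

Observing $S$ is now equivalent to observing $R=b^\top\zeta$. Extending vectors by zero on $J$, the conditional mean of $X'$ is $m\mathbf 1_{J^c}+\tau bR+\tau r$, where $r$ is the remainder bounded in Lemma 3. Also $\|\Pi b\|^2=\sum_{i\in J}a_i^2\le C|J|/n$. Thus
$$
G'\le C\big(nm^2+q+\delta^2/n+n^{-3\gamma/2}+n^{-p}\big)\le C(\delta^2/n+n^{-\gamma-c}).
$$

*Step 3: large innovations.* Given $|J|=j$, with $1\le j\le k$, list the elements of $J$ in random order and write $X''=\sum_{l=1}^jx_le_{I_l}$. The $I_l$ are uniformly chosen distinct indices. Independently of them, the $x_l$ are i.i.d. with the law of $X_1$ given $|X_1|>M$. Let
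$$
y=\mathbb E[e_{I_1}\mid S,x_1,\dots,x_j,I_2,\dots,I_j,\ |J|=j].
$$
The triangle inequality, Jensen's inequality and exchangeability of the labels $l$ give
$$
G''\le\sum_{j=1}^kj^2\,\mathbb P(|J|=j)\,\mathbb E\big[x_1^2\|\Pi y\|^2\ \big|\ |J|=j\big]. \tag{B.3}
$$

Fix $j$, the $x_l$ and $I_2,\dots,I_j$, and write $\mathbb E_*$ for the resulting conditional expectation. Given $I_1=i$, the variable $S-\sum_{l\ge2}x_la_{I_l}$ has density $f_i=g_i(\cdot-x_1a_i)$. Here $g_i$ is the density of the weighted sum of the moderate coordinates. Set $f_i=0$ for $i\in\{I_2,\dots,I_j\}$.

By (B.2), that sum equals $m'+\tau'R$, with $|m'|+|\tau'-1|\le Cn^{-c}$ and $R$ as in Lemma 3. Therefore $g_i=\varphi\,(1+O(n^{-c}))$ on $[-2\ell,2\ell]$. Both $g_i$ and $\varphi$ put mass at most $Cn^{-9/8}$ outside this interval, by the tail bound at $3\ell/2$. Use (Q1) to remove these tails and to restore the $j-1$ missing indices, and use (Q2) on the interval. This yields
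$$
Q(f)\le(1+Cn^{-c})\{1+\chi(x_1)+2(j-1)\}.
$$
By (Q5), $\mathbb E_*\|y\|^2=Q(f)/(n-j+1)$. Since $y$ is a probability vector, (A.1) gives
$$
\|\Pi y\|^2\le2(\|y\|^2-1/n)+2\delta^2/n.
$$
As $|x_1|>M\ge\sqrt n$, Lemma 2 gives $\delta^2\le2\chi(x_1)$. Hence
$$
n\,\mathbb E_*\|\Pi y\|^2\le C\{\chi(x_1)+(j-1)+n^{-c}\}.
$$

Insert this in (B.3), using $j^2\le kj$, $\mathbb E|J|=nq$ and $\mathbb E[|J|(|J|-1)]\le(nq)^2$. We obtain
$$
G''\le C\,\mathbb E[X_1^2\chi(X_1);|X_1|>M]+C(nq+n^{-c})\,\mathbb E[X_1^2;|X_1|>M].
$$
The second term is $O(n^{-\gamma-c})$ by (B.2). The first is at most $CK\sup_{x>M}x^{2-p}\chi(x)$. This is at most $C\Psi_2$, because $\chi$ is nondecreasing and $M/x_0$ is constant. We have proved (B.1) and part i).

Under Assumption 3, $a_{\max}-a_{\min}\ge1/(\Lambda^2\sqrt n)$. Lemma 2 at $x=21\Lambda^2\sqrt n\log n$ then gives
$$
\Psi_2\ge c\,n^{-\gamma}(\log n)^{2-p}. \tag{B.4}
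$$
This absorbs the remainder in (B.1) and proves the upper bound in part ii).

### B.2. Lower bound

By Lemma 1, it suffices to show that $\sup_PG(a,P)\ge c\Psi$.

*Step 1: skewness.* Let $P$ be the law of $\sqrt{1-\eta^2}\,N+\eta(\mathcal E-1)$, where $\mathcal E$ is an independent standard exponential variable. For a small constant $\eta>0$, this law belongs to $\mathcal P(p,K)$ and has third moment $\kappa_3=2\eta^3$.

We have $\mathbb E[\Pi X(S^2-1)]=\kappa_3\Pi a^{(2)}$ and $\operatorname{Var}(S^2)\le C$. Projection onto $S^2-1$ gives
$$
G(a,P)\ge\frac{\kappa_3^2\|\Pi a^{(2)}\|^2}{\operatorname{Var}(S^2)}\ge c\sum_ia_i^2\Big(a_i-\sum_ja_j^3\Big)^2\ge\frac{c\,\delta^2}n,
$$
because $a_{\min}\ge c/\sqrt n$.

The same projection, for any skewed law with four moments, is the correction (4). Its relative gain is of order $(1-\omega)\|\Pi a^{(2)}\|^2/n$. Since also $\|\Pi a^{(2)}\|^2\le\|a^{(2)}-\bar a\,a\|^2\le C\delta^2/n$, this order is $\delta^2/n^2$ under Assumptions 2–3.

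For bounded $n$ the proof is complete, since then $\Psi_2\le C$ and $\delta^2/n\ge c$. Assume from now on that $n$ is large.

*Step 2: rare shocks.* Take $x\ge C_1x_0$, with $C_1$ chosen below, and put $q=\eta x^{-p}$. Let the $B_i$ be Bernoulli$(q)$ and the $N_i$ standard normal, all independent. Let $P_x$ be the law of
$$
X_i=\alpha\{N_i+x(B_i-q)\},\qquad \alpha^2=\{1+x^2q(1-q)\}^{-1}\in[1/2,1].
$$
Its $L^p$ norm is at most $\|N\|_{L^p}+2\eta^{1/p}$, and its density is less than one. So $P_x\in\mathcal P(p,K)$ for a small constant $\eta$.

Observing $S$ is equivalent to observing $O=N_0+xa^\top B$, where $N_0=\sum_i a_iN_i$. The vector $\Pi(N_i)_i$ is independent of $(N_0,B)$. Hence
$$
G(a,P_x)=\alpha^2x^2\big\{\mathbb E\|\mathbb E[\Pi B\mid O]\|^2-q^2\|\Pi\mathbf 1\|^2\big\}. \tag{B.5}
$$
Let $w=x/(2\Lambda\|v\|)$ and $\mathcal W=[xa_{\min}-w,\ xa_{\max}+w]$. Since $w\ge x/(2\Lambda^2\sqrt n)$, we can choose $C_1\ge1$ so that $e^{-w^2/2}\le x^{-2p}$ for all $x\ge C_1x_0$.

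Put $y_i=\varphi_i/\sum_j\varphi_j$ and $\psi=1_{\mathcal W}\,\Pi y$. Expanding a square gives
$$
\mathbb E\|\mathbb E[\Pi B\mid O]\|^2\ge\mathbb E\big[2\psi(O)^\top B-\|\psi(O)\|^2\big]. \tag{B.6}
$$
The integrand on the right is bounded, since $\|\psi\|\le1$ and $|\psi^\top B|\le y^\top B+(a^\top y)(a^\top B)\le1+2\Lambda$.

If there is no shock, $O\in\mathcal W$ requires $N_0\ge w$. If there are two or more shocks, it requires either $N_0\le-w$ or shocks at both members of a pair counted in Assumption 3. Thus
$$
\mathbb P(O\in\mathcal W,\ \mathbf 1^\top B\ne1)\le2e^{-w^2/2}+\Lambda n^{p/2}q^2\le Cn^{p/2}x^{-2p}.
$$
The event of exactly one shock contributes $q(1-q)^{n-1}\int_{\mathcal W}\|\Pi y\|^2\sum_j\varphi_j$ to (B.6). Jensen's inequality gives $\|\Pi y\|^2\ge\|y\|^2-\sum_iy_ia_i^2$. Integrating over $\mathbb R$ and removing the part outside $\mathcal W$,
$$
\int_{\mathcal W}\|\Pi y\|^2\sum_j\varphi_j\ge\chi(x)-2ne^{-w^2/2}.
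$$
Since $nq\le1/2$, these estimates and (B.5) give
$$
G(a,P_x)\ge c\,x^{2-p}\chi(x)-Cn^{p/2}x^{2-2p}.
$$
The error term is at most $Cn^{-\gamma}(\log n)^{1-p}$, which is at most $C\Psi_2/\log n$ by (B.4). Monotonicity gives $\sup_{x\ge C_1x_0}x^{2-p}\chi(x)\ge C_1^{2-p}\Psi_2$. Hence $\sup_xG(a,P_x)\ge c\Psi_2$ for large $n$. With Step 1, this completes the proof. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

*Theorem 2 i).* Lemma 2 gives $\chi(x)\le C\min(n,x/\sqrt n)$. Over $x\ge x_0$, the function $x^{2-p}\min(n,x/\sqrt n)$ is largest at $x=n^{3/2}$ if $p\le3$, and at $x=x_0$ if $p>3$. Therefore
$$
\frac1n+\sup_{x\ge x_0}x^{2-p}\min(n,x/\sqrt n)\asymp nR_p(n). \tag{C.1}
$$
Since $\delta\le1$ and $n^{-p/2-c}\le CR_p(n)$, Theorem 1 i) gives the result.

*Theorem 2 ii).* We first construct a ring with prescribed influences. Let $\eta_1,\dots,\eta_n$ have sum zero and satisfy $|\eta_i|\le\rho/10$. Order them so that the partial sums $H_j$ satisfy $|H_j|\le\rho/10$. To do so, take a nonpositive term next when the current sum is positive, and a nonnegative term otherwise. With indices modulo $n$, set
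$$
f_{i,i-2}=f_{i,i-1}=\tfrac14,\qquad f_{i,i+1}=\tfrac14+\frac{H_{i+1}}\rho-H_{i-1},\qquad f_{i,i+2}=\tfrac14-\frac{H_{i+1}}\rho+H_i,
$$
and set all other entries to zero. The four displayed entries are positive. Row $i$ sums to $1+\eta_i$, and column $j$ sums to $1+\eta_j/\rho$.

Thus $w_{ij}=f_{ij}/(1+\eta_i)$ defines a matrix with unit row sums, and $F^\top(\mathbf 1+\eta)=(1-\rho)\mathbf 1$. It follows that
$$
v_i=\frac{1+\eta_i}{1-\rho}. \tag{C.2}
$$
The matrix $F^{-1}$ is nonnegative, with column sums $v_i$ and row sums $1/(1-\rho)$. The column sums of $W$ are at most 4, so Assumption 2 holds.

Now let the $\eta_i$ be $n$ equally spaced values from $-\rho/10$ to $\rho/10$. Then $v_{\max}-v_{\min}\ge\rho/5$ and $2v_{\min}-v_{\max}\ge0.7$, so Assumption 3 holds. Also $\delta\ge c$.

The centers $xa_i$ have spacing $d\asymp xn^{-3/2}$. By unimodality, $\sum_i\varphi_i\le1+1/d$, so
$$
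1+\chi(x)\ge\frac{n\int\varphi^2}{1+1/d}\ge c\min(n,x/\sqrt n).
$$
For $x\ge x_0$ and large $n$ the right side exceeds 2, and (C.1) gives $\Psi\ge cnR_p(n)$. For bounded $n$ the same inequality follows from $\delta\ge c$. Apply Theorem 1 ii). ∎

*Proposition 1 i).* By (A.1), all $a_i$ are equal. Exchangeability gives $r_{a,P}=r_{a,P^\circ}=0$. Identity (A.2), which needs only finite variance, gives $\Delta(P)=0$.

*Proposition 1 ii).* In (C.2), choose $\eta$ so that $\sum_ic_i(1+\eta_i)\ne0$ for every nonzero $(c_i)\in\{-1,0,1\}^n$. This is possible because each of these finitely many conditions excludes at most a proper affine subspace of $\{\eta:\sum_i\eta_i=0\}$. Then $v^\top X_t$ determines $X_t\in\{-1,1\}^n$, and hence $Y_t$.

*Proposition 1 iii).* The data are linearly equivalent to $u_1$, $V=\phi_1X_2+X_3$ and $a^\top X_2$. Let $\vartheta$ act coordinatewise, and suppose that $D=X_2-\vartheta(V)$ is centered. The predictor $\vartheta(V)+aa^\top D$ of $X_2$ is a function of the data and has error $\Pi D$. The corresponding predictor of $Y_2$ has mean squared error
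$$
\sigma^2\operatorname{Var}(D_1)\operatorname{tr}(F^{-1}\Pi F^{-\top}).
$$
For $\vartheta(V)=\phi_1V/(1+\phi_1^2)$, the error is uncorrelated with the data, so this is the best linear predictor. For this choice,
$$
\mathbb E[D_1V_1^2]=\frac{\phi_1(\phi_1-1)}{1+\phi_1^2}\,\mathbb EX^3\ne0 .
$$
Replacing $\vartheta$ by the conditional mean therefore strictly reduces $\operatorname{Var}(D_1)$. Both variances depend only on $P$ and $\phi_1$. ∎

## Appendix D. Proof of Theorem 3

Constants may now depend on $\rho$.

*Step 1: the influences.* Let $d_j\in\{3,5,8\}$ be the number of neighbors of cell $j$. By reversibility,
$$
\pi_j=(1-\rho)\sum_{k\ge0}\rho^k(\mathbf 1^\top W^k)_j,\qquad (\mathbf 1^\top W^k)_j=d_j\sum_i\frac{(W^k)_{ji}}{d_i}. \tag{D.1}
$$
A cell has at most one corner among its neighbors. If it has one, it also has at least two interior neighbors. Since $1/3+2/8<3/5$, the average of $1/d_i$ over any neighborhood is at most $1/5$. Hence $d_j/8\le(\mathbf 1^\top W^k)_j\le8/5$ for all $k$. The same bounds hold for $\pi_j$, and Assumption 2 follows.

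Let $t_1$ and $t_2$ be the distances of a cell from the nearest boundary row and column. Call $(\min(t_1,h),\min(t_2,h))$ its *$h$-type*. By reflection and translation, cells of the same $h$-type have equal terms in (D.1) for $k<h$. For type $(h,h)$, we have $(\mathbf 1^\top W^k)_j=1$ when $k<h$. Thus
$$
|\pi_i-\pi_j|\le2\rho^h\ \text{ within an $h$-type},\qquad |\pi_j-1|\le\rho^h\ \text{ for type }(h,h). \tag{D.2}
$$

*Step 2: $\delta$ and Assumption 3.* The vector $W^\top\mathbf 1-\mathbf 1$ is bounded and vanishes at cells of 2-type $(2,2)$. It equals $-9/40$ at $4(\nu-4)$ edge cells. By (A.1), $\delta^2\asymp n^{-1/2}$ and $\pi_{\max}-\pi_{\min}\ge c_0$ for a constant $c_0>0$.

By (D.2), only $O(\sqrt n)$ cells have $\pi_j<0.99$. Every cell other than a corner has $\pi_j\ge5/8$. So a pair with $\pi_i+\pi_j<1.61$ either contains a corner or consists of two cells with values below $0.99$. There are $O(n)$ such pairs, and $\pi_{\max}\le1.6$. Assumption 3 follows.

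*Step 3: lower bound on $\Psi_2$.* Fix $h$ with $2\rho^h(h+1)^2\le c_0/2$. By (D.2), the values $\pi_j$ lie in $(h+1)^2$ intervals of total length at most $c_0/2$. They therefore split into two nonempty groups separated by a gap of length at least $c$.

At $x=Cx_0$, with $C$ large, the corresponding centers $xa_j$ are separated by a gap of at least $4\ell$. Cut each $\varphi_j$ at the midpoint of this gap, which removes mass at most $n^{-2}$. Properties (Q1), (Q3) and (Q4) give
$$
1+\chi(x)\ge2(1-n^{-2})-2/n\ge3/2.
$$
Hence $\Psi_2\ge cx_0^{2-p}$.

*Step 4: upper bound on $\Psi_2$.* Write $x=zx_0$ with $z\ge1$. We must show that $\chi(x)\le Cz^{p-2}$. Since $\chi\le n$, we may assume that $n$ is large and $z\le n^{1/(p-2)}$.

Let $h$ and $H$ be the least integers with $8z\rho^h\le1$ and $8z\ell\rho^H\le1$. Then $h\le C(1+\log z)$ and $h\le H\le C\log n$. By (D.2) and $\|\pi\|\ge\sqrt n$, the difference $x|a_i-a_j|$ is at most $\ell/4$ within an $h$-type and at most $1/4$ within an $H$-type.

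Let $U$ be the set of cells of one $h$-type. Each coordinate of these cells either has a fixed distance from the boundary or ranges over $\nu-2h$ values. So all but a fraction $O(H/\nu)$ of them share one $H$-type. Convexity of $s\mapsto1/s$ gives
$$
Q((\varphi_i)_{i\in U})\le\frac1{|U|^2}\sum_{i,j\in U}\int\frac{\varphi_i^2}{\varphi_j}=\frac1{|U|^2}\sum_{i,j\in U}e^{x^2(a_i-a_j)^2}\le e^{1/16}+\frac{C\log n}{\sqrt n}\,n^{1/16}\le2 .
$$
By (Q3), $\chi(x)\le2(h+1)^2\le Cz^{p-2}$.

Thus $\Psi\asymp n^{-3/2}+(n\log n)^{1-p/2}$, and Theorem 1 ii) completes the proof. ∎
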